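\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\setq}{\mathscr{Q}^{+}}
\newcommand{\barq}{\overline{Q}}
\newcommand{\barf}{\overline{F}}
\newcommand{\barx}{\overline{X}}
\newcommand{\barp}{\bar p_{\lambda}}
\newcommand{\qpr}{Q_{\vartheta}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\vd}{\mathfrak{S}}

\begin{document}

\title{The optimal quantile of an $\alpha$-robust investor with an intractable claim: A level-set proof}
\author{Claude}
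\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu (2026) characterized the optimal quantile of an $\alpha$-robust investor holding an intractable claim by a system of variational inequalities. We give a short proof of their characterization and of the resulting formula for the optimal payoff. The setting is theirs: a complete market with a regular atomless pricing kernel, a weighted exponential utility, a claim with a Lipschitz and differentiable quantile, and any $\alpha\in[0,1]$. Borrowing an idea from screening theory, we slice the Lagrangian by wealth levels. Each level contributes a function of one real variable, whose largest maximizer is the value of the optimal distribution function. The variational inequalities follow without perturbing or approximating any quantile. The argument also shows that the Lagrangian problem has a solution for every positive multiplier, and that this solution is locally Lipschitz. As in the original proof, complementarity is understood in the sense of measures. We show that imposing it only almost everywhere on a merely continuous quantile does not guarantee optimality.

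\medskip
\noindent\textbf{Keywords:} $\alpha$-robust utility, intractable claim, quantile formulation, level sets, variational inequality
\end{abstract}

\section{Introduction}\label{sec:intro}

Expected utility has been the standard criterion for continuous-time investment since Merton \cite{M69}. To evaluate it, an investor must know the law of her total terminal wealth. She lacks this knowledge when she holds an \emph{intractable claim} in the sense of Hou and Xu \cite{HX16}, that is, a payoff $\vartheta$ whose distribution is known but whose dependence on the market is not. Chen and Xu \cite{CX26} let such an investor rank market payoffs $X$ by
\begin{equation}\label{Jdef}
J_\alpha(X):=(1-\alpha)\inf_{Y\sim\vartheta}\E[u(X+Y)]+\alpha\sup_{Y\sim\vartheta}\E[u(X+Y)],\qquad \alpha\in[0,1],
\end{equation}
where $u$ is a weighted exponential utility. Their main theorem \cite[Theorem 3.10]{CX26} identifies the quantile that maximizes the Lagrangian with the continuous increasing solution of a first-order system of ordinary differential equations (ODEs) of obstacle type. Its companion \cite[Theorem 3.11]{CX26} recovers the optimal payoff from a second-order equation, given a multiplier that meets the budget.

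The difficulty is that a quantile must be increasing, whereas the pointwise maximizer of the integrand need not be. Two ways of handling this constraint are relevant here.

\begin{description}
\item[Calculus of Variations.] One perturbs the optimal quantile and analyzes the resulting inequality. Li, Xu and Zhou \cite{LXZ23} do so for $\alpha=0$, and Fan and Xu \cite{FX26} for a related insurance problem. Gao et al.\ \cite{GLWZ26} derive normal-cone conditions of this kind for worst-case risk. The proof in \cite{CX26} first establishes a variational inequality over all quantiles. Separate test functions then yield the boundary value, the obstacle condition and continuity, and a Stieltjes integration yields complementarity. The converse is obtained through step functions, truncation and a passage to the limit.

\item[Level-Set Methods.] In screening theory, one replaces an increasing allocation by its inverse and maximizes level by level. The idea goes back to Goldman, Leland and Sibley \cite{GLS84} and was developed by N\"oldeke and Samuelson \cite{NS07}. Augias \cite{A26} connects it with the generalized ironing of Toikka \cite{T11}. In that literature, uniqueness and continuity of the optimum for strictly concave objectives are known, and so is the averaged first-order condition on flat pieces. Jordan, M\"uhlemann and Ziegel \cite{JMZ19} use the same slicing in isotonic regression.
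\end{description}

This paper proves both theorems of Chen and Xu by the second method, in their setting, which is recalled in Section~\ref{sec:pf}. There are three steps.

\begin{enumerate}
\item \textbf{Slicing.} Up to a constant, the Lagrangian equals $\int_0^\infty G(z,F(z))\dd z$, where $F$ is the distribution function of the payoff and $G$ is explicit.

\item \textbf{Scalar Maximization.} The largest maximizer $\barf(z)$ of $G(z,\cdot)$ is strictly increasing in $z$, so the monotonicity constraint holds automatically. The quantile of $\barf$ is therefore optimal. Its continuity and its boundary value are immediate.

\item \textbf{Reading off the System.} At the optimum, the distance to the obstacle equals the loss $\max G(z,\cdot)-G(z,p)$ at the level $z$ taken at $p$. This gives necessity. Sufficiency is a single comparison of two integrals.
\end{enumerate}

The main theorem thus rests on Tonelli's theorem and on the vanishing of a derivative at an interior maximum. None of the variational steps listed above is needed. We also obtain three facts that are not proved in \cite{CX26}: the Lagrangian problem has a solution for every positive multiplier, its distribution function is given by a formula, and it is locally Lipschitz.

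The slicing formula and the ordering of the maximizers are taken from \cite{NS07}; see also \cite{A26}, and \cite{T78} for the underlying comparison argument. We prove both here, since our wealth levels and marginal objective are unbounded. Our contribution is to use them to derive the system of \cite{CX26}, along with the regularity result and the examples.

Two conventions should be stated at the outset. First, we read the complementarity condition in the sense of measures, which is what the proof in \cite{CX26} derives and uses. For locally absolutely continuous functions this is the usual almost-everywhere condition. Second, the formula for the optimal payoff uses a pricing kernel without atoms, as in \cite{CX26}. Neither convention can be dropped.

Section~\ref{sec:pf} describes the model, and Section~\ref{sec:qf} contains the proofs. Section~\ref{sec:ex} gives two examples that justify the conventions, and Section~\ref{sec:con} closes the paper.

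\paragraph{Notations and Conventions.}
``Increasing'' and ``decreasing'' are meant in the weak sense, and $X\sim Y$ denotes equality in law. The quantile of a distribution function $F$ is $Q_F(p):=\inf\{z:F(z)>p\}$ for $p\in(0,1)$, with the values at $0$ and $1$ defined as limits. We write $F_X$ and $Q_X$ for the distribution function and the quantile of a random variable $X$.

Let $\setq$ be the set of right-continuous increasing functions $Q:(0,1)\to[0,\infty)$. Each $Q\in\setq$ is the quantile of exactly one distribution function, namely $F_Q(z):=\mathrm{Leb}\{p:Q(p)\le z\}$, and
\begin{equation}\label{level}
Q(p)\le z\quad\text{for }p<F_Q(z),\qquad Q(p)>z\quad\text{for }p>F_Q(z).
\end{equation}

\section{Problem Formulation}\label{sec:pf}

\subsection{Financial Market Model}

The probability space $(\Omega,\mathbb F,\bp)$ carries a Brownian motion that drives a complete market on $[0,T]$. The market information at maturity is $\mathcal F_T\subset\mathbb F$. The market enters our analysis only through its pricing kernel $\rho$, a positive $\mathcal F_T$-measurable random variable with $\E[\rho]<\infty$.

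\medskip\noindent
\textbf{Pricing Kernel Specification.} The quantile $Q_\rho$ is continuously differentiable on $(0,1)$, with $Q_\rho(0)=0$ and $Q_\rho(1)=\infty$, and $F_\rho$ is continuous. In \cite{CX26} the last property is recorded as a consequence of the others. We list it separately because a smooth quantile may have flat pieces. It is used only to pass from quantiles back to payoffs.

Throughout, we write
\[
q(p):=Q_\rho(1-p),\qquad p\in(0,1).
\]
This function is positive, decreasing and integrable, with $q(0+)=\infty$ and $q(1-)=0$.

\subsection{Investment Problem}

\noindent
\textbf{Utility Specification.} We take $u(z)=-\int e^{-\gamma z}\mu(\mathrm d\gamma)$, where $\mu$ is a nonzero finite measure with compact support in $(0,\infty)$. Then $u$ is smooth on $\R$, and
\[
u<0,\qquad u'>0,\qquad u''<0,\qquad u(\infty)=u'(\infty)=0,\qquad u'(-\infty)=\infty.
\]
\textbf{Intractable Claim Specification.} The quantile $\qpr$ is Lipschitz and differentiable on $[0,1]$.

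\medskip\noindent
\textbf{Objective.} Fix $\alpha\in[0,1]$ and an initial endowment $x>0$. In a complete market, choosing a portfolio amounts to choosing an affordable terminal payoff (see \cite{KS98}). The problem solved in \cite{CX26} is accordingly
\begin{equation}\label{static}
\sup_X\ J_\alpha(X)\quad\text{subject to}\quad X\text{ being $\mathcal F_T$-measurable},\quad X\ge0,\quad \E[\rho X]\le x.
\end{equation}
In \eqref{Jdef}, $Y$ ranges over $\mathbb F$-measurable random variables. The three specifications above are in force throughout Section~\ref{sec:qf}.

\section{Quantile Formulation}\label{sec:qf}

\subsection{Quantile Reformulation}

For $z\in\R$ and $p\in[0,1]$, put
\[
V(z,p):=(1-\alpha)\,u\big(z+\qpr(p)\big)+\alpha\, u\big(z+\qpr(1-p)\big).
\]
Subscripts on $V$ denote partial derivatives. The function $V$ is negative, and it is bounded on $[0,\infty)\times[0,1]$. Its derivative $V_z$ is continuous, and
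\begin{equation}\label{Vbound}
0<V_z(z,p)\le u'\big(z+\qpr(0)\big),\qquad V_{zz}(z,p)<0.
\end{equation}
The quantile version of \eqref{static} is
\begin{equation}\label{quantile}
\sup_{Q\in\setq}\ \calJ_\alpha(Q):=\int_0^1V(Q(p),p)\dd p\quad\text{subject to}\quad\int_0^1Q(p)q(p)\dd p=x.
\end{equation}
From now on we fix a multiplier $\lambda>0$ and study the Lagrangian problem
\begin{equation}\label{lagr}
\sup_{Q\in\setq}\ \calL(Q):=\calJ_\alpha(Q)+\lambda\Big(x-\int_0^1Q(p)q(p)\dd p\Big).
\end{equation}
Note that $-\infty\le\calL\le\lambda x$ and that $\calL(0)$ is finite.

Problems \eqref{static} and \eqref{quantile} are linked by two classical rearrangement facts (see \cite{CSS76} and \cite{D88}, respectively). We include their proofs for completeness. They are needed only for the last assertion of Theorem~\ref{thm:payoff}.

\begin{lemma}\label{lem:rearr}
Let $X\ge0$ be a random variable, and let $U:=1-F_\rho(\rho)$. Then $J_\alpha(X)=\calJ_\alpha(Q_X)$ and
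\begin{equation}\label{HL}
\E[\rho X]\ge\E[\rho\,Q_X(U)]=\int_0^1Q_X(p)q(p)\dd p.
\end{equation}
If the two sides of \eqref{HL} are finite and equal, then $X=Q_X(U)$ a.s.
\end{lemma}

\begin{proof}
Since $u(a+b)=\int_a^\infty\!\int_b^\infty u''(s+t)\dd t\dd s$ and $u''<0$, Tonelli's theorem gives
\[
\E[u(X+Y)]=\iint_{\R^2}u''(s+t)\,\bp(X\le s,\,Y\le t)\dd s\dd t.
\]
For $Y\sim\vartheta$, the probability lies between $(F_X(s)+F_\vartheta(t)-1)^+$ and $\min\{F_X(s),F_\vartheta(t)\}$. On an atomless space such as ours, $X=Q_X(U_X)$ a.s.\ for some uniform random variable $U_X$ \cite[Appendix A.3]{FS16}. The two bounds are attained, for all $(s,t)$ at once, by $Y=\qpr(1-U_X)$ and $Y=\qpr(U_X)$, respectively. These choices therefore attain the supremum and the infimum in \eqref{Jdef}, and so $J_\alpha(X)=\calJ_\alpha(Q_X)$.

As $F_\rho$ is continuous, $U$ is uniform, $\rho=q(U)$ a.s., and $q$ is strictly decreasing. The events $A_z=\{X>z\}$ and $B_z=\{Q_X(U)>z\}$ have the same probability. By \eqref{level}, every value of $q(U)$ on $B_z$ is smaller than every value off $B_z$. Hence $\E[\rho\mathbf 1_{A_z}]\ge\E[\rho\mathbf 1_{B_z}]$, strictly unless $\bp(A_z\triangle B_z)=0$. Integrating over $z\ge0$ gives \eqref{HL}. Finite equality forces $\E|X-Q_X(U)|=\int_0^\infty\bp(A_z\triangle B_z)\dd z=0$.
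\end{proof}

\subsection{A Family of Scalar Problems}\label{sec:scalar}

For a wealth level $z\ge0$, define
\[
g(z,p):=V_z(z,p)-\lambda q(p),\qquad G(z,p):=\int_p^1g(z,s)\dd s.
\]
The function $g$ is continuous on $[0,\infty)\times(0,1)$ and strictly decreasing in $z$. It is dominated by the integrable function $u'(\qpr(0))+\lambda q$, so $G$ is continuous on $[0,\infty)\times[0,1]$.

\begin{lemma}[Slicing]\label{lem:slice}
For every $Q\in\setq$,
\begin{equation}\label{slice}
\calL(Q)=\calL(0)+\int_0^\infty G\big(z,F_Q(z)\big)\dd z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{level} and Tonelli's theorem, every measurable $f\ge0$ satisfies
\[
\int_0^1\!\int_0^{Q(p)}f(z,p)\dd z\dd p=\int_0^\infty\!\int_{F_Q(z)}^1f(z,p)\dd p\dd z.
\]
Take $f=V_z$, for which the left side is finite, then take $f=\lambda q$, and subtract.
\end{proof}

This suggests maximizing each slice separately. Set
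\begin{equation}\label{Fbar}
\barf(z):=\text{the largest maximizer of $G(z,\cdot)$ on $[0,1]$},\qquad z\ge0,
\end{equation}
and $\barf(z):=0$ for $z<0$. As in \cite{CX26}, let
\[
\barp:=\sup\big\{p\in(0,1):\lambda q(p)\ge u'(\qpr(0))\big\}\in(0,1).
\]
By \eqref{Vbound}, we have $g(z,p)\le0$ whenever $z\ge0$ and $p\le\barp$.

\begin{lemma}\label{lem:F}
The function $\barf$ is a distribution function, strictly increasing on $[0,\infty)$, and
\begin{equation}\label{foc}
\barp\le\barf(z)<1,\qquad g\big(z,\barf(z)\big)=0,\qquad z\ge0.
\end{equation}
For $z>0$, the smallest maximizer of $G(z,\cdot)$ is $\barf(z-)$.
\end{lemma}

\begin{proof}
The derivative of $G(z,\cdot)$ is $-g(z,\cdot)$. It is nonnegative on $(0,\barp]$ and tends to $-V_z(z,1)<0$ at $1$. Thus $\barf(z)$ lies in $[\barp,1)$, and the derivative vanishes there. This is \eqref{foc}.

Let $0\le y<z$, and let $b$ be any maximizer of $G(z,\cdot)$. Then $\barf(y)\le b$, for otherwise the maximality of $b$ and of $\barf(y)$ would give
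\[
0\le\int_b^{\barf(y)}g(z,s)\dd s<\int_b^{\barf(y)}g(y,s)\dd s\le0.
\]
So $\barf$ is increasing. It is strictly increasing on $[0,\infty)$ by \eqref{foc}, because $g(\cdot,p)$ has at most one zero.

Since $G$ is continuous, the limits $\barf(z+)$ for $z\ge0$ and $\barf(z-)$ for $z>0$ maximize $G(z,\cdot)$. Hence $\barf(z+)=\barf(z)$. Also, $\barf(z-)$ is the smallest maximizer, because $\barf(z-)\le b$ for every maximizer $b$. Finally, \eqref{foc} and \eqref{Vbound} give $\lambda q(\barf(z))\le u'(z+\qpr(0))\to0$ as $z\to\infty$, so $\barf(z)\to1$.
\end{proof}

Let $\barq\in\setq$ be the quantile of $\barf$. Since $\barf$ is strictly increasing on $[0,\infty)$, we have, for $p\in(0,1)$ and $z\ge0$,
\begin{equation}\label{Iz}
\barq(p)=z\quad\Longleftrightarrow\quad p\in I_z:=\big[\barf(z-),\barf(z)\big].
\end{equation}

\begin{prop}\label{prop:opt}
The quantile $\barq$ is the unique optimal solution to \eqref{lagr}. It is continuous and vanishes on $(0,\barp]$.
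\end{prop}

\begin{proof}
The function $\barf$ maximizes the integrand in \eqref{slice} at every level, so $\barq$ is optimal. The optimal value is finite. Hence, for any optimal $Q$, the number $F_Q(z)$ maximizes $G(z,\cdot)$ for a.e.\ $z>0$. By Lemma~\ref{lem:F}, the maximizer is unique except at the countably many jumps of $\barf$. Right-continuity then gives $F_Q=\barf$, that is, $Q=\barq$.

By \eqref{Iz} and \eqref{foc}, the increasing function $\barq$ maps $(0,1)$ onto $[0,\infty)$, so it is continuous. It vanishes on $(0,\barf(0)]\supseteq(0,\barp]$.
\end{proof}

\subsection{Optimal Solutions}\label{sec:solution}

Put $\eta(p):=-\int_p^1q(s)\dd s$. The ODE system of \cite{CX26} is
\begin{equation}\label{ode1}
\begin{cases}
\min\big\{Q'(p),\,H(p)-\lambda\eta(p)\big\}=0,\quad H'(p)=V_z(Q(p),p),&\text{a.e. }p\in(0,1),\\[3pt]
H(1)=0,\qquad Q=0\ \text{ on }(0,\barp].
\end{cases}
\end{equation}
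Here $H(p)=-\int_p^1V_z(Q(s),s)\dd s$, so the distance to the obstacle is the continuous function
\[
K(p):=H(p)-\lambda\eta(p)=-\int_p^1g(Q(s),s)\dd s,\qquad p\in[0,1].
\]
For a continuous increasing $Q$, the first equation in \eqref{ode1} is understood as $K\ge0$ and $K\dd Q=0$. In other words,
\begin{equation}\label{comp}
K\ge0,\quad\text{and $Q$ is constant on every interval on which $K>0$.}
\end{equation}
Condition \eqref{comp} implies that $\min\{Q',K\}=0$ a.e., and the two are equivalent when $Q$ is locally absolutely continuous.

We can now prove the main theorem.

\begin{thm}[Characterization of the Optimal Quantile]\label{thm:main}
For every $\lambda>0$, the following statements about a function $Q$ on $(0,1)$ are equivalent:
\begin{enumerate}
\item[\rm(i)] $Q$ is the optimal solution to \eqref{lagr};
\item[\rm(ii)] $Q$ is continuous and increasing, and it solves \eqref{ode1} in the sense of \eqref{comp}.
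\end{enumerate}
\end{thm}

\begin{proof}
($\Longrightarrow$) By Proposition~\ref{prop:opt}, $Q=\barq$, and only \eqref{comp} remains to be checked. Fix $p\in(0,1)$ and let $z=\barq(p)$. By \eqref{Iz}, the intervals $I_y$ with $y>z$ partition $(\barf(z),1)$. If $I_y$ is a single point $s$, then $g(\barq(s),s)=0$ by \eqref{foc}. There are at most countably many other $I_y$. On each of them, both endpoints maximize $G(y,\cdot)$, so
\[
\int_{I_y}g(\barq(s),s)\dd s=G\big(y,\barf(y-)\big)-G\big(y,\barf(y)\big)=0.
\]
Summing up, we get $K(\barf(z))=0$. As $\barq=z$ on $[p,\barf(z)]$, it follows that
\begin{equation}\label{gap}
K(p)=-\int_p^{\barf(z)}g(z,s)\dd s=\max_{[0,1]}G(z,\cdot)-G(z,p)\ge0.
\end{equation}
If $K(p)>0$, then $p$ is not a maximizer of $G(z,\cdot)$, and hence is not an endpoint of $I_z$. So $\barq$ is constant near $p$. This proves \eqref{comp}.

($\Longleftarrow$) Clearly $Q\in\setq$. Fix $z\ge0$ and let $b=F_Q(z)\in[\barp,1]$. Either $b=1$ or, by \eqref{level}, $Q$ is constant on no neighborhood of $b$. In both cases $K(b)=0$. By \eqref{level} again, $g(z,s)-g(Q(s),s)$ is nonpositive for $s<b$ and positive for $s>b$. So, for every $p\in[0,1]$, on either side of $b$,
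\[
G(z,b)-G(z,p)=\int_b^pg(z,s)\dd s\ge\int_b^pg(Q(s),s)\dd s=K(p)\ge0.
\]
Thus $F_Q(z)$ maximizes $G(z,\cdot)$ for every $z\ge0$, and $Q$ is optimal by \eqref{slice}.
\end{proof}

We turn to regularity and to the second-order form of \eqref{ode1}. For $w>0$, the equation $(1-\alpha)u'(z+s)+\alpha u'(z+t)=w$ has a unique root $z\in\R$, which is smooth in $(w,s,t)$ by the implicit function theorem. Taking $s=\qpr(p)$ and $t=\qpr(1-p)$, we obtain a locally Lipschitz function $\vd$ on $(0,\infty)\times(0,1)$ such that
\[
V_z\big(\vd(w,p),p\big)=w.
\]
In particular, $\varphi(p):=\vd(\lambda q(p),p)$ is locally Lipschitz on $(0,1)$, and $g(z,p)=0$ if and only if $z=\varphi(p)$.

\begin{prop}\label{prop:lip}
The quantile $\barq$ is locally Lipschitz on $(0,1)$. Consequently, it is also the only locally absolutely continuous function that satisfies \eqref{ode1} in the almost-everywhere sense.
\end{prop}

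\begin{proof}
Suppose that $y=\barq(a)<z=\barq(b)$. By \eqref{Iz}, we have $a\le\barf(y)\le\barf(z-)\le b$. By \eqref{foc} and the continuity of $\varphi$,
\[
\barq(b)-\barq(a)=\varphi\big(\barf(z-)\big)-\varphi\big(\barf(y)\big)\le C(b-a),
\]
where $C$ is any Lipschitz constant of $\varphi$ on $[a,b]$. This proves the first claim. A locally absolutely continuous solution of \eqref{ode1} is increasing and satisfies \eqref{comp}, so the second claim follows from Theorem~\ref{thm:main}.
\end{proof}

With $\Phi(w,p):=V_{zp}(\vd(w,p),p)$, the second-order equation of \cite{CX26} is
\begin{equation}\label{ode2}
\begin{cases}
\min\big\{-H''(p)+\Phi(H'(p),p),\ H(p)-\lambda\eta(p)\big\}=0,&\text{a.e. }p\in(\barp,1),\\[3pt]
H(1)=0,\qquad H'=V_z(0,\cdot)\ \text{ on }(0,\barp].
\end{cases}
\end{equation}
Solutions are meant in the usual sense: $H$ is continuous on $(0,1]$, and $H'$ is locally absolutely continuous on $(0,1)$ with values in $(0,\infty)$, where $\Phi(\cdot,p)$ is defined.

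\begin{thm}[Optimal Solutions to \eqref{quantile} and \eqref{static}]\label{thm:payoff}
For every $\lambda>0$, the equation \eqref{ode2} has exactly one solution $H$, and $\vd(H'(p),p)=\barq(p)$ on $(0,1)$. Suppose in addition that
\[
\int_0^1\barq(p)q(p)\dd p=x.
\]
Then $\barq$ is the only maximizer in \eqref{quantile}, and $\barx:=\barq(1-F_\rho(\rho))$ is, up to null sets, the only maximizer in \eqref{static}.
\end{thm}

\begin{proof}
Let $H$ and $Q$ be related by $H'(p)=V_z(Q(p),p)$, that is, $Q(p)=\vd(H'(p),p)$. As $V_z$ and $\vd$ are locally Lipschitz, $H'$ is locally absolutely continuous if and only if $Q$ is. In that case the chain rule gives
\[
-H''(p)+\Phi(H'(p),p)=-V_{zz}(Q(p),p)\,Q'(p)\quad\text{a.e.}
\]
Since $V_{zz}<0$, the equations in \eqref{ode1} and \eqref{ode2} are equivalent on $(\barp,1)$. Their boundary conditions are also equivalent. On $(0,\barp]$ the system \eqref{ode1} requires nothing more, because there $Q=0$ and $K'=g(0,\cdot)\le0$, so that $K\ge K(\barp)\ge0$. The first assertion now follows from Proposition~\ref{prop:lip}.

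Assume the budget equation. On the feasible set of \eqref{quantile} we have $\calJ_\alpha=\calL$, so $\barq$ is the only maximizer there. The payoff $\barx=\barq(U)$ is $\mathcal F_T$-measurable, has quantile $\barq$, and costs $x$. For any feasible $X$ in \eqref{static}, Lemma~\ref{lem:rearr} gives
\[
J_\alpha(X)\le J_\alpha(X)+\lambda\big(x-\E[\rho X]\big)\le\calL(Q_X)\le\calL(\barq)=J_\alpha(\barx).
\]
Equality throughout forces $X=Q_X(U)$ a.s.\ and $Q_X=\barq$, that is, $X=\barx$ a.s.
\end{proof}

\section{Two Examples}\label{sec:ex}

The following examples show that the two conventions stated in the introduction cannot be removed. They play no part in the proofs above.

\subsection{Singular Solutions of the ODE System}

Suppose that a continuous increasing $Q$ is required to satisfy the first equation in \eqref{ode1} only at almost every point. Then (ii) no longer implies (i) in Theorem~\ref{thm:main}, whatever the parameters.

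To see this, choose a strictly increasing sequence $(p_k)_{k\in\mathbb Z}$ with limits $\barp$ and $1$. Let $Q=0$ on $(0,\barp]$. On $[p_k,p_{k+1}]$, let $Q$ be a rescaled Cantor function running from $\barq(p_{k+1})$ to $\barq(p_{k+2})$. Then $Q$ is continuous and increasing, $Q\ge\barq$, and $Q'=0$ a.e. Since $g$ is decreasing in its first argument, \eqref{gap} gives
\[
-\int_p^1g(Q(s),s)\dd s\ge-\int_p^1g(\barq(s),s)\dd s\ge0.
\]
Thus $Q$ satisfies \eqref{ode1} almost everywhere. But $Q\ne\barq$, because $\barq$ is locally Lipschitz and not constant. So $Q$ is not optimal.

\subsection{A Pricing Kernel with an Atom}

Keep all the specifications except the continuity of $F_\rho$. Let $[a,b]$, with $a<b$, be a maximal interval on which $q$ is constant. Take $\alpha=1$ and $\qpr(p)=p$. Then
\[
\varphi(p)=(u')^{-1}(\lambda q(p))-(1-p)
\]
is strictly increasing, so pointwise maximization in \eqref{lagr} gives $\barq=\max\{\varphi,0\}$. Choose $\lambda$ so small that $\varphi(a)>0$, and let $x=\int_0^1\barq(p)q(p)\dd p$. We have $1-F_\rho(q(p))\le p$ for all $p$, and the left side equals $a$ on $[a,b]$. Therefore
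\[
\E[\rho\barx]=\int_0^1\barq\big(1-F_\rho(q(p))\big)q(p)\dd p<x.
\]
Adding a small positive constant to $\barx$ is feasible and strictly increases $J_\alpha$. So $\barx$ is not optimal for \eqref{static}.

\section{Concluding remarks}\label{sec:con}

In the model of Chen and Xu, the optimal distribution function can be found one wealth level at a time. Their ODE system expresses the fact that each of these scalar problems has been solved, and \eqref{gap} identifies the distance to the obstacle with the loss in one of them. This gives their characterization, together with existence and local Lipschitz continuity of the maximizer of the Lagrangian.

The smoothness of $Q_\rho$ and $\qpr$ is first used after Theorem~\ref{thm:main}; up to that point their continuity is enough. As in \cite{CX26}, the budget equation for $\lambda$ is a hypothesis of the final theorem. For a given $\lambda$, formula \eqref{Fbar} replaces a two-point boundary value problem by independent maximizations over an interval, which may be useful in computation.

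\end{document}
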